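# Minimax Estimation of Unstructured Coefficients in Vector Autoregressive Models on a Spatial Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector autoregressive models for gridded data have several coefficients at every location, and for short series it is customary to assume that nearby locations share them. We ask how accurately the coefficients at one location can be estimated without any such assumption. We consider the five-neighbor model on $n$ grid points in a fixed domain, observed at $T$ times, with Matérn innovations of smoothness $\nu$. The five coefficients at a location split into contrasts of orders $j=0,1,2$. For $j<\nu$, the minimax mean squared error of a contrast is asymptotic to an explicit constant times $T^{-1}n^{-(\nu-j)/(\nu+1)}$, provided that $T/\log^2 n\to\infty$. The exponent is the classical one for the $j$th derivative of a function of smoothness $\nu$, although here only the noise is smooth. We also determine the risk for $j=\nu$ and its order for $j>\nu$. One estimator, computed backward in time without knowledge of the Matérn parameters, is asymptotically normal and asymptotically minimax for all linear functionals of the coefficients.

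**Some key words:** Fixed-domain asymptotics; Lagged-neighborhood scheme; Matérn covariance; Minimax risk; Spatially varying coefficients; Spatiotemporal model.

## 1 Introduction

Climate models and satellites produce time series on increasingly fine grids. A convenient description of such data at $n$ locations is the vector autoregressive (VAR) model
$$Z_t=AZ_{t-1}+\epsilon_t,\qquad \epsilon_t\overset{i.i.d.}{\sim}\mathcal N_n(0,\Psi),\qquad t=2,\dots,T. \tag{1}$$
Yan, Huang and Genton (2020) restrict $A$ in two ways. Each location responds only to a few lagged neighbors, and the remaining coefficients are constant over unknown subregions. They motivate the second restriction by the large variances of unpenalized estimators when $n$ is large and $T$ is not.

Their model has another source of spatial structure, namely the covariance $\Psi$. In this paper, we keep the first restriction, drop the second, and ask what $\Psi$ alone provides. Can refining the grid improve the estimate at one location, when every new location brings new coefficients unrelated to all the others?

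It can, by a power of $n$. An error in the coefficients at one location leaves a spike in the residual field, and a spike is conspicuous against smooth innovations. Only spatially smooth errors are hard to detect, and these affect many locations at once. The likelihood therefore acts as a roughness penalty on the estimation error. Unlike a penalty on the estimate, this requires nothing of the true coefficients. We find the resulting minimax risk, including its constant, and attain it for series that are only slightly longer than $\log^2 n$.

Section 2 reviews related work. Section 3 gives the model, the estimator and the risk formula. Section 4 evaluates the formula for common covariances, and Section 5 discusses limitations. Formal statements and proofs are in the Appendix.

## 2 Literature Review

Methods that borrow strength across locations usually assume something about the coefficients. Wikle et al. (1998) used a spatial prior, and Rao (2008) assumed smoothness. Yan et al. (2020) assumed region-wise constancy and proved oracle properties for fixed $n$. Tyagi (2024) and Donnat et al. (2025) bounded the error for a growing network of autoregressions with independent noise, when the coefficients have small quadratic or total variation. On a planar grid, the latter obtained consistency with polylogarithmic $T$. In all these works, the gain over separate fits comes from the similarity of neighboring coefficients.

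That correlated errors can improve estimates in seemingly unrelated regressions goes back to Zellner (1962). On a fixed domain, Bolin and Wallin (2024) and Datta and Stein (2025) related the estimability of a regression slope to the smoothness of the covariate and of the error. Their slope is common to all locations, whereas our model has about $5n$ free parameters. Our exponents coincide with those of Stone (1980), whose smoothness condition concerns the unknown function. To our knowledge, neither the rate nor the constant has been obtained for unrestricted coefficient fields.

Our estimator combines known devices. Jain et al. (2021) ran stochastic gradient descent backward in time to remove its bias in a VAR model. For a known sparsity pattern they proceed row by row, which does not exploit $\Psi$. Deshpande et al. (2019) debiased estimators by predictable weights. We also use iterate averaging (Polyak and Juditsky, 1992), a constant step size under a fourth-moment condition (Bach and Moulines, 2013), and implicit updates (Toulis and Airoldi, 2017). The additional point here is that, after preconditioning, the fourth-moment constant does not depend on $n$, although the condition number of $\Psi$ diverges.

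## 3 Methodology

### 3.1 The Model and Its Information Matrix

We let $D=\{1,\dots,N\}^2$, $n=N^2$ and $h=1/N$, and place the site $s\in D$ at the point $hs$ of the unit square. The offsets $u_1,\dots,u_5$ are $(0,0),(-1,0),(1,0),(0,1),(0,-1)$. At an inner site,
$$Z_t(s)=\sum_{k=1}^5\alpha_k(s)Z_{t-1}(s+u_k)+\epsilon_t(s).$$
At a boundary site only the term $k=1$ is present, as in Yan et al. (2020). We collect the coefficients in a vector $\alpha$, write $A_\alpha$ for the transition matrix, and define $X_t$ by $X_t\alpha=A_\alpha Z_{t-1}$. The process is stationary. For a fixed $\rho\in(0,1)$, the parameter space is
$$\Theta=\Big\{\alpha:\ \sum_k|\alpha_k(s)|\le\rho\ \text{ for all } s\in D\Big\},$$
which imposes no relation between different sites.

The innovations have an unknown variance and Matérn correlation $2^{1-\nu}\Gamma(\nu)^{-1}(\kappa d)^\nu K_\nu(\kappa d)$ at distance $d$. The pair $(\kappa,\nu)$ is fixed and unknown, and lies in a known compact rectangle in $(0,\infty)^2$. We put $\sigma=\nu+1$ and fix an integer $p$ larger than every admissible $\sigma$.

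The information in one transition, and the corresponding variance bound for a functional $c'\alpha$, are
$$C_\alpha=\mathbb E(X_t'\Psi^{-1}X_t),\qquad v_\alpha(c)=c'C_\alpha^{-1}c .$$
This is the matrix $\mathbf C$ in the theorem of Yan et al. (2020). Since
$$\delta'C_\alpha\delta=\operatorname{tr}\{\Psi^{-1}A_\delta\operatorname{var}(Z_t)A_\delta'\}\quad\text{and}\quad\operatorname{var}(Z_t)\succeq\Psi,$$
we have $C_\alpha\succeq C_0$ and $v_\alpha(c)\le v_0(c)$.

### 3.2 Parameter Estimation by Backward Averaging

In generalized least squares (GLS), the weight given to $\epsilon_t$ depends on later observations. In dynamic panels, such dependence causes a bias of order $1/T$ (Nickell, 1981), which for short series would exceed the standard errors we aim for. This motivates an estimator with predictable weights.

We write $\|x\|_W^2=x'Wx$ and set
$$\ell=\log(nT),\quad \eta=(\ell^2/T)^{1/4},\quad \tau=\lceil\ell/\eta\rceil,\quad M_0=\lceil\ell/\eta^2\rceil,\quad T_0=\tau M_0,$$
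$$M=\lfloor (T-T_0-1)/\tau\rfloor-1,\qquad M_1=M-M_0 .$$
The times $t\le T_0+1$ form a pilot period. For a vector $x$ supported on a few inner sites, we regress $x'Z_t$ over the pilot period on the lagged values at those sites and their neighbors. We denote the residual sum of squares, divided by $T_0$, by $S(x)$.

> **Algorithm**
>
> **Step I: Weights from the pilot period**
>
> (a) For $d=1,2$, let $S_d$ be the average of $S(x)$ over all horizontal $p$th differences $x$ of step $d$ supported on inner sites. Let $\hat\nu$ be the admissible value nearest to $\frac12\log_2(S_2/S_1)$.
>
> (b) Take two inner sites $\lfloor N/2\rfloor$ steps apart, and let $x_\pm$ be the sum and the difference of their indicators. Choose the admissible $\hat\kappa$ for which the Matérn correlation of these sites, with smoothness $\hat\nu$, is nearest to $\{S(x_+)-S(x_-)\}/\{S(x_+)+S(x_-)\}$.
>
> (c) Let $W$ be the inverse of the fitted correlation matrix, and put $\hat G=M_0^{-1}\sum_{i=1}^{M_0}X_{i\tau+1}'WX_{i\tau+1}$.
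>
> **Step II: Backward passes**
>
> (a) For each $k=1,\dots,\tau$, form the chain of times $t_i=T_0+1+k+i\tau$, $i=1,\dots,M$.
>
> (b) In each chain, start from $\alpha^{(M+1)}=0$ and compute, for $i=M,\dots,1$,
> $$\alpha^{(i)}=\arg\min_a\big\{\eta\|Z_{t_i}-X_{t_i}a\|_W^2+\|a-\alpha^{(i+1)}\|_{\hat G}^2\big\}.$$
>
> (c) Let $\hat\alpha$ be the average of $\alpha^{(1)},\dots,\alpha^{(M_1)}$ over all chains.

Step I(a) is an increment-ratio estimator of the kind studied by Kent and Wood (1997). The reason for going backward is that, in each chain and for every $c$,
$$\sum_{i=1}^{M_1}c'(\alpha^{(i)}-\alpha)=\sum_{i=1}^Mg_i'X_{t_i}'W\epsilon_{t_i}-\eta^{-1}g_M'\hat G\alpha, \tag{2}$$
where $g_i$ depends only on data observed before $t_i$. The first term on the right is a martingale, and the second turns out to be smaller than any power of $1/(nT)$.

Theorem 1 in the Appendix shows that, if $T/\log^2n\to\infty$, then $c'\hat\alpha$ is asymptotically normal with variance $v_\alpha(c)/T$, uniformly in $\alpha$ and $c$. It also shows that the minimax risk is asymptotic to $v_0(c)/T$.

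### 3.3 The Minimax Risk at One Location

We express $\alpha(s)=(\alpha_1(s),\dots,\alpha_5(s))'$ in the orthonormal basis of Table 1. A contrast has order $j$ if, as a difference operator, it approximates a derivative of order $j$.

**Table 1:** The five contrasts. When $\nu=j$, the factor $1/(\nu-j)$ in $\lambda$ is replaced by $\log n$.

| Contrast | $q'$ | $j$ | $\lambda$ |
|---|---|---|---|
| Persistence | $(1,1,1,1,1)/\sqrt5$ | 0 | $5$ |
| Horizontal drift | $(0,-1,1,0,0)/\sqrt2$ | 1 | $1/(\nu-1)$ |
| Vertical drift | $(0,0,0,1,-1)/\sqrt2$ | 1 | $1/(\nu-1)$ |
| Diffusion | $(-4,1,1,1,1)/\sqrt{20}$ | 2 | $\nu/\{20(\nu-1)^2(\nu-2)\}$ |
| Anisotropy | $(0,1,1,-1,-1)/2$ | 2 | $1/\{4(\nu-1)(\nu-2)\}$ |

Suppose that $hs_0$ stays away from the boundary of the square, $n\to\infty$ and $T/\log^2n\to\infty$. For $j\le\nu$, Theorems 1 and 2 give
$$\inf_{\tilde\theta}\sup_{\alpha\in\Theta}\mathbb E\{\tilde\theta-q'\alpha(s_0)\}^2\sim\frac1{4\sigma\sin(\pi/\sigma)\,T}\left\{\frac{4\pi\nu}{\lambda}\Big(\frac{\kappa^2}{n}\Big)^{\nu-j}\right\}^{1/(\nu+1)}, \tag{3}$$
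where the infimum is over all estimators. For $j>\nu$, the minimax risk is of exact order $1/T$.

For $j<\nu$, the risk in (3) is asymptotically unchanged if the coefficient fields are known to lie in a Hölder ball of any order up to $(\nu-j)/(j+1)$; see Corollary 1. For persistence, knowing that the coefficients are as smooth as the innovations does not even improve the constant.

## 4 Illustration with Common Covariances

Table 2 evaluates the rates for common values of $\nu$. The simulation design of Yan et al. (2020) has an exponential covariance with range $0.25$, that is, $\nu=1/2$ and $\kappa=4$. If its grid is refined, the minimax risk for persistence is asymptotically about $0.565\,n^{-1/3}/T$.

**Table 2:** Order of $T$ times the minimax risk.

| $\nu$ | Persistence | Drift | Diffusion and anisotropy |
|---|---|---|---|
| $1/2$ | $n^{-1/3}$ | $1$ | $1$ |
| $1$ | $n^{-1/2}$ | $(\log n)^{-1/2}$ | $1$ |
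| $3/2$ | $n^{-3/5}$ | $n^{-1/5}$ | $1$ |
| $5/2$ | $n^{-5/7}$ | $n^{-3/7}$ | $n^{-1/7}$ |

Restricted ordinary least squares fits each site separately. At $\alpha=0$, its large-$T$ variance is $q'\Psi_5^{-1}q/T\ge1/(Tq'\Psi_5q)$, where $\Psi_5$ is the correlation matrix of the innovations at the five sites. This is at least $1/(5T)$ for persistence, and it diverges with $n$ for the other four contrasts.

## 5 Discussion

Spatial correlation of the innovations can do part of the work usually assigned to coefficient homogeneity. When $\nu\ge2$, all five coefficients at a site away from the boundary have minimax risk $o(1/T)$. For exponential covariances, only persistence among the five contrasts improves. Improving on $1/T$ for the directional contrasts then requires a restriction on the coefficients, such as homogeneity.

The gain relies on the absence of a nugget. A fixed nugget bounds the diagonal of $\Psi^{-1}$, and hence the information about a change at one site. We have not shown that the condition $T/\log^2n\to\infty$ is necessary, and we make no claim about restricted GLS for such short series. The tuning constants were chosen for the proofs, and their finite-sample behavior remains to be studied.

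## Appendix

**Notation.** The estimator and $C_\alpha$ are invariant to rescaling the data, so we take the innovation variance to be one. Constants in $O$, $\lesssim$ and $\asymp$, and the positive constant $c_0$, do not depend on $n,T,\alpha$ or $c$. For matrices, these comparisons refer to quadratic forms. We write $|\cdot|$ for the Euclidean norm, $\int$ for $(2\pi)^{-2}\int_{[-\pi,\pi]^2}$, and $\hat F(\xi)=\sum_uF(u)e^{\mathrm i\xi'u}$.

The innovations extend to a stationary field on $\mathbb Z^2$ with spectral density
$$f(\xi)=\gamma\sum_{l\in\mathbb Z^2}\omega_l(\xi)^{-2\sigma}=:\gamma\,\omega(\xi)^{-2\sigma},\qquad \omega_l(\xi)^2=\kappa^2h^2+|\xi+2\pi l|^2,\qquad\gamma=4\pi\nu(\kappa h)^{2\nu}.$$
On $[-\pi,\pi]^2$ we have $\omega\asymp h+|\xi|$, so $h^{2\nu}I\lesssim\Psi\preceq nI$. A $p$th difference $x$ of fixed step satisfies $|\hat x|^2f\lesssim h^{2\nu}$. Moreover, $|\nabla\omega|\le\sum_l(\omega/\omega_l)^{2\sigma+1}\le1$, which gives
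$$f(\xi)/f(\xi+\theta)\le\{1+|\theta|/\omega(\xi)\}^{2\sigma}. \tag{4}$$
The variational formula for a Schur complement gives
$$y'\Psi^{-1}y=\min\Big\{\int|\hat F|^2/f:\ F\in\ell^2(\mathbb Z^2),\ F|_D=y\Big\}. \tag{5}$$

**Derivation of (2).** Put $J_i=X_{t_i}'WX_{t_i}$ and $e_i=\alpha^{(i)}-\alpha$. The normal equations are
$$(\hat G+\eta J_i)e_i=\hat Ge_{i+1}+\eta X_{t_i}'W\epsilon_{t_i}.$$
Define $g_0=0$ and
$$(\hat G+\eta J_i)g_i=\hat Gg_{i-1}+\eta c\,1\{i\le M_1\}. \tag{6}$$
Evaluating $g_i'(\hat G+\eta J_i)e_i$ in both ways gives
$$\eta c'e_i1\{i\le M_1\}=\eta g_i'X_{t_i}'W\epsilon_{t_i}+g_i'\hat Ge_{i+1}-g_{i-1}'\hat Ge_i .$$
Sum over $i$ and use $e_{M+1}=-\alpha$. ∎

**Asymptotic Properties.** We denote by $\hat\theta_c$ the point of the interval $\{c'a:a\in\Theta\}$ nearest to $c'\hat\alpha$.

**Theorem 1.** *Suppose that $n\to\infty$ and $T/\log^2n\to\infty$. The following hold uniformly in $\alpha\in\Theta$ and $c\ne0$.*

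1. *Asymptotic normality: $\{T/v_\alpha(c)\}^{1/2}c'(\hat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,1)$.*
2. *Risk bound: $\mathbb E(\hat\theta_c-c'\alpha)^2\le\{1+o(1)\}v_\alpha(c)/T$.*
3. *Minimaxity: $\inf_{\tilde\theta}\sup_{\alpha\in\Theta}\mathbb E(\tilde\theta-c'\alpha)^2\sim v_0(c)/T$, whether or not $\tilde\theta$ may use $\Psi$.*

The proof uses two lemmas.

**Lemma 1.** *For large $n$:*

*(i) There is a matrix $L$ with $O(n\log n)$ rows, each with $O(1)$ non-zero entries, such that $L'L\asymp\Psi^{-1}$.*

*(ii) $I\lesssim C_0\preceq C_\alpha\preceq n^{O(1)}I$.*

*(iii) If $0\preceq W\lesssim\Psi^{-1}$ is non-random and $J=X_t'WX_t$, then $\mathbb E\|Jx\|^2_{C_\alpha^{-1}}\lesssim\|x\|^2_{C_\alpha}$ for all $x$.*

*Proof.* (i) Put $\|F\|_{(a)}^2=\int|\hat F|^2(h+|\xi|)^{2a}$, and similarly in one dimension. We use the reflection of Hestenes (1941). Choose $b_1,\dots,b_p$ with $\sum_ib_i(-i)^k=1$ for $0\le k<p$. For a sequence $F$ on $\mathbb Z$, replace $F(1-x)$ by $\sum_ib_iF(1+ix)$ for all $x\ge1$.

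This map is bounded on $\ell^2$ and fixes polynomials of degree below $p$. Each $p$th difference of the result is therefore a bounded combination of $O(1)$ $p$th differences of $F$, and each of these is used $O(1)$ times. Thus the map is also bounded in $\|\cdot\|_{(p)}$.

Reflect likewise at $N$. Then multiply by a fixed smooth function of $hx$ that equals one on $[0,1]$ and vanishes at distance more than $1/(4p)$ from it. By the Leibniz rule, this too is bounded in both norms.

Applying these operations in both coordinates gives a map $\mathcal R$ that is bounded in $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(p)}$ on $\mathbb Z^2$, because $(h+|\xi|)^{2p}\asymp\sum_{i=1}^2(h+|\xi_i|)^{2p}$. By interpolation of weighted $L^2$ spaces, it is bounded in $\|\cdot\|_{(\sigma)}$. The sequence $\mathcal RF$ extends $y=F|_D$ and is supported on $O(n)$ sites. Each of its entries depends only on $O(1)$ entries of $y$. Hence (5) gives $y'\Psi^{-1}y\asymp h^{-2\nu}\|\mathcal Ry\|_{(\sigma)}^2$.

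Finally,
$$(h+|\xi|)^{2\sigma}\asymp h^{2\sigma}+\sum_{i=1}^2\ \sum_{d\in\{1,2,4,\dots\},\,d\le N}d^{-2\sigma}|e^{\mathrm id\xi_i}-1|^{2p}.$$
The sum is bounded above by two geometric series. For the lower bound when $|\xi_i|\ge2h$, keep one term with $1\le d|\xi_i|\le\pi$. Parseval's identity now expresses an equivalent form as a weighted sum of squared values and squared differences of $\mathcal Ry$. These define the rows of $L$.

(ii) We have $\delta'C_0\delta\gtrsim h^{2\nu}\sum_yy'\Psi^{-1}y$, where $y$ runs over the columns of $A_\delta$. Each column is supported on at most five sites, within distance two of each other. For such a site $s$, let $x$ be a $p$th difference of step three that starts at $s$ and stays in $D$. Then
$$y'\Psi^{-1}y\ge(x'y)^2/x'\Psi x\gtrsim h^{-2\nu}y(s)^2 .$$
Thus $C_0\gtrsim I$. The upper bound follows from $\Psi\gtrsim h^{2\nu}I$ and $\operatorname{var}Z_t(s)\le(1-\rho)^{-2}$.

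(iii) Let $l_e'$ be the rows of $LX_t$. Each $l_e$ is Gaussian, with a covariance $\Sigma_e$ of rank $O(1)$, and $\Sigma:=\sum_e\Sigma_e\asymp C_\alpha$. Write $W=L'UL$ with $\|U\|=O(1)$. Then $Jx=\sum_ez_el_e$, where $z=ULX_tx$ is Gaussian. Put $\chi_e=l_e'\Sigma_e^+l_e$. For every $y$,
$$|y'Jx|\le\sum_e|z_e|\chi_e^{1/2}(y'\Sigma_ey)^{1/2}\le\Big(\sum_ez_e^2\chi_e\Big)^{1/2}\|y\|_\Sigma .$$
Each $\chi_e$ is chi-squared with $O(1)$ degrees of freedom, so $\mathbb Ez_e^2\chi_e\lesssim\mathbb Ez_e^2$ by Cauchy–Schwarz. Therefore $\mathbb E\|Jx\|_{\Sigma^{-1}}^2\lesssim\mathbb E|z|^2\lesssim\|x\|_\Sigma^2$. ∎

Under the hypothesis of Theorem 1,
$$\eta\to0,\qquad \tau/\ell\to\infty,\qquad \eta M_0\asymp\tau,\qquad M_0\asymp\eta M,\qquad\tau M_1\sim\tau M\sim T .$$
We call a quantity *negligible* if it is at most $(nT)^{O(1)}e^{-c_0\tau}$. It is then smaller than every power of $1/(nT)$.

Given the past up to time $t$, the vector $Z_{t+k}$ is normal with mean $A^kZ_t$ and a non-random covariance that is at least $\Psi$. Let $\tilde Z$ be an independent stationary copy. The expected total variation distance between this conditional law and the stationary law is at most
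$$\mathbb E\|A^k(Z_t-\tilde Z)\|_{\Psi^{-1}}\le n^{O(1)}\rho^k .$$
Consequently, at a negligible cost in total variation, observations at least $\tau$ apart can be replaced by independent stationary vectors. These are also independent of everything observed at least $\tau$ steps before the first of them. We refer to this as *decoupling*.

**Lemma 2.** *There is an event $\mathcal E$, determined by the pilot period and with a complement of negligible probability, on which $\|\Psi^{1/2}W\Psi^{1/2}-I\|=o(1)$ and $\hat G\asymp C_\alpha$, uniformly in $\alpha$.*

*Proof.* All statements hold outside events of negligible probability. The sample second moment of $M_0$ independent copies of a centered Gaussian vector of bounded rank lies between one half and twice its covariance, except with probability $O(e^{-c_0M_0})$. By decoupling and a union bound, this holds at the times $i\tau+1$ for all the vectors $l_e$ and for the regressors $z_t$ of every regression in Step I.

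In each such regression, $V=\sum_tz_tz_t'$ therefore satisfies $V\succeq V_0:=c_0h^{2\nu}I$. Markov's inequality gives $\operatorname{tr}V\le e^\tau$. We use Theorem 1 of Abbasi-Yadkori et al. (2011): for predictable $z_t$ and conditionally $\mathcal N(0,w)$ errors $e_t$, with probability at least $1-e^{-\tau}$,
$$\Big\|\sum_tz_te_t\Big\|^2_{(V+V_0)^{-1}}\le w\{\log\det(I+V_0^{-1}V)+2\tau\}.$$
Our regressions are correctly specified, with errors $x'\epsilon_t$. Hence
$$S(x)=T_0^{-1}\sum_t(x'\epsilon_t)^2+O(x'\Psi x/M_0),\qquad 1/M_0=o(1/\log n).$$

For the differences of step $d$, the variables $x'\epsilon_t$ have common variance
$$w_d=\frac{\gamma}{4\pi^2}\int_{\mathbb R^2}\frac{|e^{\mathrm id\xi_1}-1|^{2p}}{(\kappa^2h^2+|\xi|^2)^{\sigma}}\,d\xi=\gamma\{c_{p,\nu}d^{2\nu}+O(h^2)\},$$
with $c_{p,\nu}>0$, because $p>\sigma$. Their number is of order $nT_0$, and their covariance matrix has norm $O(w_d)$. By Gaussian concentration, their mean square is $w_d\{1+O(n^{-1/2})\}$. It follows that $\hat\nu-\nu=o(1/\log n)$.

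The correlation in Step I(b) is similarly estimated with error $O(M_0^{-1/2})$. The Matérn correlation is continuous in $(\kappa,\nu)$ and strictly decreasing in $\kappa$, so $\hat\kappa-\kappa=o(1)$.

The ratio of the fitted to the true spectral density now tends to one uniformly. For $\gamma$ and the term $l=0$, this follows from $(\hat\nu-\nu)\log h\to0$, and for the sum of the other terms it follows by continuity. This proves the claim about $W$. By Lemma 1(i), $\hat G$ is then equivalent to the sum of the sample second moments of the $l_e$, and hence to $C_\alpha$. ∎

*Proof of Theorem 1.* Write $v=v_\alpha(c)$ and $g^\circ=C_\alpha^{-1}c$. In one chain, put
$$w_{t_i}=WX_{t_i}g_i-\Psi^{-1}X_{t_i}g^\circ .$$
We first show that
$$\mathbb E\Big(1_{\mathcal E}\sum_{i=1}^M\|w_{t_i}\|_\Psi^2\Big)=o(Mv),\qquad \mathbb E\big(1_{\mathcal E}\|g_M\|_{\hat G}^2\big)/v\ \text{ is negligible.} \tag{7}$$

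Suppose for now that the $X_{t_i}$ are decoupled, and condition on a pilot outcome in $\mathcal E$. Then $G=\mathbb EJ_i$ lies between $\{1\pm o(1)\}C_\alpha$. Change coordinates so that $\hat G=I$. By the two lemmas, $G\asymp I$ and $\mathbb E|J_ix|^2\lesssim|x|^2$.

Put $H_i=(I+\eta J_i)^{-1}$. For $x\ge0$, we have $1-2x\le(1+x)^{-2}\le\min(1,1-2x+3x^2)$. Hence, for fixed $y$ and small $\eta$,
$$\mathbb E|H_iy|^2\le(1-c_0\eta)|y|^2,\qquad |(I-H_i^2)y|\le2\eta|J_iy|. \tag{8}$$
Let $g^*=G^{-1}c$, $y_i=g_i-g^*$ and $z_i=(G-J_i)g^*$. Then $|g^*|^2\asymp v$, $\mathbb Ez_i=0$ and $\mathbb E|z_i|^2\lesssim v$. For $i\le M_1$, equation (6) reads
$$y_i=H_i(y_{i-1}+\eta z_i).$$
For fixed $y$, (8) gives $|\mathbb Ey'H_i^2z_i|=|\mathbb Ey'(I-H_i^2)z_i|\lesssim\eta|y|\sqrt v$. Expanding the square and decreasing $c_0$, we obtain
$$\mathbb E|y_i|^2\le(1-c_0\eta)\mathbb E|y_{i-1}|^2+O(\eta^2v),\qquad\text{so}\qquad\mathbb E|y_i|^2\lesssim v(e^{-c_0\eta i}+\eta).$$
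For $i>M_1$ we have $g_i=H_ig_{i-1}$, so $\mathbb E|g_i|^2\lesssim ve^{-c_0\eta(i-M_1)}$. This gives the second assertion of (7).

Since $H_iJ_iH_i\preceq J_i$ and $H_iJ_iH_i\preceq I/\eta$, we have $\mathbb Ey_i'J_iy_i\lesssim\mathbb E|y_{i-1}|^2+\eta v$ for $i\le M_1$, and $\mathbb Ey_i'J_iy_i\lesssim v$ otherwise. Thus
$$\sum_{i=1}^M\mathbb Ey_i'J_iy_i\lesssim v(\eta^{-1}+\eta M+M_0)=o(Mv).$$
Also $\|g^*-g^\circ\|_G^2=o(v)$, and Lemma 2 gives
$$\|w_{t_i}\|_\Psi^2\lesssim\|g_i-g^\circ\|^2_{J_i}+o(1)\|g^\circ\|^2_{J_i}.$$
This proves the first assertion of (7) for the decoupled chain.

To return to the actual chain, note that (6) implies $\|g_i\|_{\hat G}\lesssim M\sqrt v$ deterministically on $\mathcal E$. Hence $\|w_t\|_\Psi^2\lesssim M^2v\operatorname{tr}(C_\alpha^{-1}X_t'\Psi^{-1}X_t)$ there. The trace is a non-negative Gaussian quadratic form with mean at most $5n$, so its second moment is $O(n^2)$. By Cauchy–Schwarz, decoupling changes both expectations in (7) by a negligible multiple of $v$. This proves (7).

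The chains together fill an interval $\mathcal T$ of $\tau M$ times. Summing (2) over them gives
$$\tau M_1c'(\hat\alpha-\alpha)=\sum_{t\in\mathcal T}g^{\circ\prime}X_t'\Psi^{-1}\epsilon_t+\sum_{t\in\mathcal T}w_t'\epsilon_t-\eta^{-1}\sum_{\text{chains}}g_M'\hat G\alpha. \tag{9}$$
The vectors $1_{\mathcal E}w_t$ are predictable, so the terms $1_{\mathcal E}w_t'\epsilon_t$ are uncorrelated, even across chains. By (7), the second sum has second moment $o(Tv)$ on $\mathcal E$. The same holds for the last term, because $\|\alpha\|_{\hat G}\le n^{O(1)}$. The first sum has variance exactly $\tau Mv$. Outside $\mathcal E$, we use $(\hat\theta_c-c'\alpha)^2\le4n|c|^2\le n^{O(1)}v$. This proves part 2.

The terms of the first sum in (9) are conditionally normal with variances $vY_t$, where $Y_t$ is a non-negative Gaussian quadratic form in $Z_{t-1}$ with mean one. Each moment of $Y_t$ is therefore bounded. By decoupling, its autocovariances at lags of at least $\tau$ are negligible. As $\tau/T\to0$, the average of the $Y_t$ tends to one in $L^2$. The bounded second moments of $Y_t$ give Lyapunov's condition. The martingale central limit theorem, applied along any sequence of pairs $(\alpha,c)$, proves part 1.

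The upper bound in part 3 follows from part 2 and $v_\alpha\le v_0$. For the lower bound, take any $\delta$ with $c'\delta=1$, put $I_\delta=\delta'C_0\delta$, and consider the submodel
$$\alpha=x\delta,\qquad |x|\le x_0=T^{-1/4}I_\delta^{-1/2}.$$
By Lemma 1(ii), $|x\delta|\lesssim T^{-1/4}$, so this submodel lies in $\Theta$ for large $T$.

The matrix $K=\Psi^{-1/2}A_\delta\Psi^{1/2}$ has $\|K\|_F^2=I_\delta$. The covariance of $\Psi^{-1/2}Z_t$ is $\Gamma_x=\sum_{k\ge0}x^{2k}K^kK'^k$, and $I\preceq\Gamma_x\preceq(1-T^{-1/2})^{-1}I$. Each transition has Fisher information $\operatorname{tr}(K\Gamma_xK')\sim I_\delta$. The information in $Z_1$ is at most $\frac12\|d\Gamma_x/dx\|_F^2\lesssim x_0^2I_\delta^2=o(I_\delta)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the average Fisher information and the information of the prior. A squared-cosine prior on $[-x_0,x_0]$ has information $\pi^2/x_0^2=o(TI_\delta)$. Hence every estimator satisfies
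$$\sup_{|x|\le x_0}\mathbb E(\tilde\theta-x)^2\ge\{1-o(1)\}/(TI_\delta). \tag{10}$$
The choice $\delta=C_0^{-1}c/v_0(c)$ gives $I_\delta=1/v_0(c)$. ∎

It remains to evaluate $v_0(c)$.

**Theorem 2.** *Let $q$ be a contrast of order $j$ in Table 1 and let $c'\alpha=q'\alpha(s_0)$, where $hs_0$ stays in a compact subset of $(0,1)^2$. As $n\to\infty$:*

1. *If $j>\nu$, then $v_0(c)\asymp1$.*
2. *If $j\le\nu$, then $v_0(c)\sim\{4\sigma\sin(\pi/\sigma)\}^{-1}b^{-2}$, where $b^{2\sigma}=\lambda(\kappa h)^{2j}/\gamma$.*

*Proof.* We use $v_0(c)=\sup_\delta(c'\delta)^2/\delta'C_0\delta$, and regard a vector in $\mathbb R^5$ as a function on $\{u_1,\dots,u_5\}$. Lemma 1(ii) gives $v_0(c)\lesssim1$. If $j>\nu$, let $\delta$ equal $q$ at $s_0$ and zero elsewhere. Then
$$\delta'C_0\delta=(\Psi^{-1})_{s_0s_0}\int|\hat q|^2f\lesssim\int|\xi|^{2j-2\sigma}<\infty,$$
which proves part 1.

Now let $j\le\nu$, and move the origin to $s_0$. We have $b\asymp h^{-(\nu-j)/\sigma}$ if $j<\nu$, and $b\asymp(\log n)^{1/(2\sigma)}$ if $j=\nu$.

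*Two auxiliary functions.* Let $\mathcal U$ be the disc of radius $R=1/(b\log b)$ about zero, so that $h\ll R\ll1/b$. The radial function $f_0=\gamma\omega_0^{-2\sigma}$ satisfies $f_0\le f$, and $f/f_0\to1$ uniformly on $\mathcal U$. Put $\zeta=\int_{\mathcal U}|\xi|^2f_0/\int_{\mathcal U}f_0$. For the five contrasts in turn, let $Q(\xi)$ be
$$\sqrt5,\qquad \mathrm i\sqrt2\,\xi_1,\qquad \mathrm i\sqrt2\,\xi_2,\qquad(\zeta-|\xi|^2)/\sqrt{20},\qquad(\xi_2^2-\xi_1^2)/2 .$$
In polar coordinates,
$$\int_{\mathcal U}|\xi|^{2k}f_0=(\kappa h)^{2k}\cdot\nu\int_0^{(R/\kappa h)^2}x^k(1+x)^{-\sigma}dx .$$
For $k=0,1,2$ with $k\le\nu$, the second factor is asymptotic to $1$, $1/(\nu-1)$ and $2/\{(\nu-1)(\nu-2)\}$, respectively. When $k=j=\nu$, the factor $1/(\nu-k)$ is replaced by $\log n$. It follows that
$$\Lambda:=\int_{\mathcal U}|Q|^2f_0\sim\lambda(\kappa h)^{2j}=\gamma b^{2\sigma},\qquad\Lambda\asymp\int_{\mathcal U}|\xi|^{2j}f_0,\qquad\int_{\mathcal U^c}\omega^{2j}f=o(\Lambda).$$

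Let $a=q$, except that for diffusion we add $\zeta/\sqrt{20}=O(h^2)$ to the first entry. Then $\hat a=Q+O(|\xi|^{j+1})$, and hence
$$a\to q,\qquad|\hat a|\lesssim\omega^j,\qquad\int|\hat a|^2f\sim\gamma b^{2\sigma}. \tag{11}$$

Next define a real sequence $\phi$ by $\hat\phi=Qf_01_{\mathcal U}/\Lambda$. Expand $e^{-\mathrm i\xi'u}$ to order $j$ in the inversion formula. For bounded $u=(x,y)$, the remainder is $O(R)$ by Cauchy–Schwarz. By radial symmetry, the main terms of $\phi(u)$ are
$$1/\sqrt5,\qquad x/\sqrt2,\qquad y/\sqrt2,\qquad5(x^2+y^2)/\sqrt{20},\qquad(x^2-y^2)/2 .$$
For diffusion, we also subtract $(4/\sqrt{20})f_01_{\mathcal U}/\int_{\mathcal U}f_0$ from $\hat\phi$. This correction has squared norm $O(1)=o(1/\Lambda)$ in $L^2(1/f)$. In all cases,
$$\operatorname{supp}\hat\phi\subset\mathcal U,\qquad\phi(u_k)=q_k+O(R),\qquad\int|\hat\phi|^2/f\le\{1+o(1)\}/(\gamma b^{2\sigma}). \tag{12}$$

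*A spatial profile.* Fix a real, even, smooth and compactly supported function $\psi(z)$ on $\mathbb R^2$ that equals one near zero. Write $\langle\cdot\rangle=(2\pi)^{-2}\int_{\mathbb R^2}\cdot\,dz$, and define $r$ by $\hat r(\theta)=\psi(b\theta)$. Then $r(0)=b^{-2}\langle\psi\rangle$ and $\sum_sr(s)^2=b^{-2}\langle\psi^2\rangle$.

The sequence $b^2r(s)$ is a fixed Schwartz function of $s/b$, and $b/N\lesssim h^{1/\sigma}$. Its tail outside the inner sites is thus smaller than every power of $h$. Since $f$ and $1/f$ are polynomially bounded, discarding such tails does not affect the bounds below.

*Lower bound.* Let $\delta(s)=r(s)a$ at inner sites and zero on the boundary. Then $c'\delta\sim b^{-2}\langle\psi\rangle$, and (5) gives
$$\delta'C_0\delta=\mathbb E\|A_\delta\epsilon_t\|^2_{\Psi^{-1}}\le\iint\psi(b\theta)^2|\hat a(\xi)|^2\frac{f(\xi)}{f(\xi+\theta)}+o(b^{-2}).$$
By (4), the ratio is at most $1+x^{2\sigma}+O(x+x^{2\sigma-1})$, where $x=|\theta|/\omega(\xi)$. By (11), the first two terms contribute $\{1+o(1)\}(1+|b\theta|^{2\sigma})$ to the integral over $\xi$.

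The other terms contribute $O(b^{-k}\int\omega^{2j-k})$, with $k=1$ or $k=2\sigma-1$. If $k<2j+2$, this is $O(b^{-k})$. Otherwise $j<\nu$, and it is $O(h^{(j+1)(2-k/\sigma)}\log n)$. Both bounds tend to zero. Therefore
$$\liminf b^2v_0(c)\ge\frac{\langle\psi\rangle^2}{\langle\psi^2(1+|z|^{2\sigma})\rangle}. \tag{13}$$

*Upper bound.* Let $B$ be a matrix indexed by $\mathbb Z^2\times\mathbb Z^2$, with square-summable rows that vanish outside $D$. Let $B_D$ be its restriction to $D\times D$, and let $c_B$ list its entries at the positions occupied by $\alpha$ in $A_\alpha$. Then $c_B'\delta=\operatorname{tr}(B_D'A_\delta)$. Cauchy–Schwarz and (5) give
$$v_0(c_B)\le\operatorname{tr}(B_D'\Psi B_D\Psi^{-1})\le\mathcal Q(B):=\mathbb E\int|\widehat{B'\epsilon_t}|^2/f. \tag{14}$$

Fix $\varepsilon>0$ and a smooth, even, periodic function $\chi$ with $0\le\chi\le1$, $\chi=1$ near zero and $\int\chi\le\varepsilon$. Define $H$ by $\hat H=1-\chi$. We take $B=B_1+B_2$, where
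$$B_1(s,s')=\sum_xH(s-x)r(x)q(s'-x),\qquad B_2(s,s')=\{1(s=0)-r(s)\}\phi(s'-s).$$
The rows outside $D$ are smaller than every power of $h$ and may be discarded.

For large $n$, the Fourier transform of $B_1'\epsilon_t$ vanishes on a fixed neighborhood of zero, while that of $B_2'\epsilon_t$ is supported in $\mathcal U$. Thus $\mathcal Q(B)=\mathcal Q(B_1)+\mathcal Q(B_2)$. Since $\omega$ is bounded below on the support of $\hat H$, (4) gives
$$\mathcal Q(B_1)=\iint\psi(b\theta)^2\hat H(\xi)^2|\hat q(\xi+\theta)|^2\frac{f(\xi)}{f(\xi+\theta)}\le\{1+o(1)\}b^{-2}\langle\psi^2\rangle .$$
Where $\psi(b\theta)\ne1$ and $\xi\in\mathcal U$, we have $|\xi|=o(|\theta|)$, so $f(\xi+\theta)\le\{1+o(1)\}\gamma\{|\theta|^{-2\sigma}+O(1)\}$. By (12) and $\sigma>1$,
$$\mathcal Q(B_2)=\iint\{1-\psi(b\theta)\}^2|\hat\phi(\xi)|^2\frac{f(\xi+\theta)}{f(\xi)}\le\{1+o(1)\}b^{-2}\langle(1-\psi)^2|z|^{-2\sigma}\rangle .$$

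The entries of $H$ differ from those of the unit mass at zero by at most $\varepsilon$. Together with (12), this gives $|c_B-c|\lesssim\varepsilon b^{-1}\langle\psi^2\rangle^{1/2}+R$. Since $v_0^{1/2}$ is a norm, Lemma 1(ii) yields $v_0(c)^{1/2}\le v_0(c_B)^{1/2}+O(|c_B-c|)$. Using (14), and letting first $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$\limsup b^2v_0(c)\le\langle\psi^2+(1-\psi)^2|z|^{-2\sigma}\rangle. \tag{15}$$

Finally, let $\psi$ approach $\psi_*=(1+|z|^{2\sigma})^{-1}$ through smooth cutoffs near zero and infinity. By dominated convergence, the right sides of (13) and (15) both tend to
$$\langle\psi_*\rangle=\frac1{4\pi}\int_0^\infty\frac{dx}{1+x^\sigma}=\frac1{4\sigma\sin(\pi/\sigma)}.\qquad∎$$

**Corollary 1.** *Let $j<\nu$ and $0<\beta\le(\nu-j)/(j+1)$. Restrict $\Theta$ to those $\alpha$ for which each $\alpha_k(s)$, at inner sites, is the value at $hs$ of a function with $C^\beta([0,1]^2)$ norm at most a fixed positive constant. Then (3) still holds.*

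*Proof.* Only the lower bound needs proof. Apply (10) with the direction $\delta$ used for (13), rescaled so that $c'\delta=1$. By Theorem 2, $I_\delta\ge1/v_0(c)\asymp b^2$, so $x_0\lesssim T^{-1/4}/b$. The fields $x\delta$ are dilates of a fixed Schwartz function, of width $bh\asymp h^{(j+1)/\sigma}$. Their $C^\beta$ norms are
$$O\{T^{-1/4}b^{-1}(bh)^{-\beta}\}=O\big(T^{-1/4}h^{\{\nu-j-\beta(j+1)\}/\sigma}\big)=o(1).$$
The submodel therefore lies in the restricted class for large $n$. Letting $\psi\to\psi_*$ completes the proof. ∎

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *Advances in Neural Information Processing Systems*, 26.

Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

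Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Deshpande, Y., Javanmard, A., and Mehrabi, M. (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

Donnat, C., Klopp, O., and Tyagi, H. (2025). Joint learning of a network of linear dynamical systems via total variation penalization. arXiv:2511.18737.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Hestenes, M. R. (1941). Extension of the range of a differentiable function. *Duke Mathematical Journal*, 8:183–192.

Jain, P., Kowshik, S. S., Nagaraj, D., and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. arXiv:2103.05896.

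Kent, J. T. and Wood, A. T. A. (1997). Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. *Journal of the Royal Statistical Society: Series B*, 59:679–699.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49:1417–1426.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855.

Rao, S. S. (2008). Statistical analysis of a spatio-temporal model with location-dependent parameters and a test for spatial stationarity. *Journal of Time Series Analysis*, 29:673–694.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics*, 8:1348–1360.

Toulis, P. and Airoldi, E. M. (2017). Asymptotic and finite-sample properties of estimators based on stochastic gradients. *The Annals of Statistics*, 45:1694–1727.

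Tyagi, H. (2024). Joint learning of linear dynamical systems under smoothness constraints. arXiv:2406.01094.

Wikle, C. K., Berliner, L. M., and Cressie, N. (1998). Hierarchical Bayesian space-time models. *Environmental and Ecological Statistics*, 5:117–154.

Yan, Y., Huang, H.-C., and Genton, M. G. (2020). Vector autoregressive models with spatially structured coefficients for time series on a spatial grid. arXiv:2001.02250.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57:348–368.
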